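# Communication-Optimal Publication of Bounded-Arboricity Graphs under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillebrand, Suppakitpaisarn and Shibuya showed that a user of degree $d$ can publish the $\varepsilon$-randomized response of her adjacency list with $O(\varepsilon d)$ bits, fewer than it takes to list her neighbors. In an undirected graph, however, every edge is known to two users. Without privacy, this lets all users of an $n$-vertex forest send only $O(\log n)$ bits in one round, whatever their degrees. We determine how much of this saving survives under pure edge-local differential privacy.

Let $\varepsilon\le 1$, let the privacy budget be $\kappa\varepsilon$ for a fixed $\kappa>2$, and measure cost by the largest expected upload of a user. For forests, and for graphs of any constant arboricity, the optimal cost of publishing the $\varepsilon$-randomized response of the graph is $\Theta(\varepsilon^2 n)$ with one round and $\Theta(\varepsilon^2(n/\varepsilon^2)^{1/(r+1)})$ with $r\ge2$ rounds, provided that $n$ is large and the expression is at least $\ln n$. For constant $\varepsilon$, the costs are therefore $n, n^{1/3}, n^{1/4},\dots$, and polylogarithmic cost takes $\Theta(\log n/\log\log n)$ rounds. The lower bounds hold even if the server only has to guess each entry as accurately as randomized response does.

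## 1 Introduction

**Differential privacy** [5] limits what a published result reveals about any one piece of data. In a social network, the usual local version is **edge-local differential privacy** [15]: each user holds her list of neighbors, and her messages must hide each entry of that list from the server. The basic tool is **randomized response**, which flips every entry of the adjacency matrix independently. It is the first step of several algorithms for counting subgraphs [10, 11].

The flipped matrix is dense, so sending it directly takes $\Omega(n)$ bits per user. General compression methods for private mechanisms include pseudorandom seeds [7] and the Poisson private representation (PPR) [14]. Hillebrand, Suppakitpaisarn and Shibuya [9] applied PPR to sparse vectors. Their algorithm reproduces randomized response exactly, with budget $2\alpha\varepsilon$ for any $\alpha>1$, and a user of degree $d$ uploads $O(\varepsilon d)$ bits. They point out that this is below the $d\log n$ bits of a non-private adjacency list.

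We consider the users for whom this cost remains large, namely the **hubs**. Even a tree can have a vertex of degree $n-1$. There is an evident way to help such a user, since each of her edges is also known to its other endpoint. The graph experiments in the appendix of [9] already use this redundancy, by asking each user to report only her neighbors of smaller index. In a graph of **arboricity** $a$, a better assignment leaves at most $a$ edges to each user.

In a non-private setting, the redundancy can be exploited without even finding the assignment. Becker et al. [3] let each user send her degree and the sum of her neighbors' identifiers. The server then reconstructs any forest by repeatedly removing a leaf. This takes one round and $O(\log n)$ bits per user, and it extends to every constant arboricity. It is natural to ask whether the degree can also be removed from the cost of private publication.

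Earlier work does not answer this question. Bang and Lee [1] prove lower bounds for compressed randomized response, but for a single client. The lower bounds of Eden et al. [6] account for edges known to two users, but they concern error rather than communication. Dhulipala et al. [4] privately compute orderings of low out-degree, which give good assignments, in a polylogarithmic number of rounds.

### 1.1 Our Contributions

We determine the optimal cost as a function of the size of the graph, the privacy parameter and the number of rounds. The cost of a protocol is the largest expected number of bits uploaded by a user (Section 2.2). For $r\ge2$, put
$$B_r=\varepsilon^2\,(n/\varepsilon^2)^{1/(r+1)}.$$

**Theorem 1.** *Fix $\kappa>2$ and $a\ge1$. Let $0<\varepsilon\le1$, and let $n$ be sufficiently large in terms of $\kappa$. Among $r$-round $\kappa\varepsilon$-private protocols that publish the $\varepsilon$-randomized response of every $n$-vertex graph of arboricity at most $a$, the optimal cost is*

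- *$\Theta(\varepsilon^2n)$ if $r=1$ and $\varepsilon^2n\ge1$;*
- *$\Theta(B_r)$ if $r\ge2$ and $B_r\ge\ln n$.*

*The constants depend only on $\kappa$ and $a$. In particular, they do not depend on $r$.*

The theorem shows how far the result of [9] can be improved. In one round, a cost proportional to the maximum degree is unavoidable, even on forests. Only the factor $\varepsilon$ can be lowered, to $\varepsilon^2$, and that much is immediate from [14]. For constant $\varepsilon$, a second round lowers the cost from $n$ to $n^{1/3}$. Polylogarithmic cost requires, and is achieved with, $\Theta(\log n/\log\log n)$ rounds.

The theorem also reverses the comparison with the non-private case. Private publication is cheaper than sending adjacency lists. But for constant $\varepsilon$ and $r$, it is exponentially more expensive than the non-private protocol of [3].

Our algorithm is presented in Section 3 and analyzed in Section 4. It starts from the peeling method of Barenboim and Elkin [2], which is also the basis of [4]. Peeling alone leads to the exponent $1/r$. We reach $1/(r+1)$ by letting the last remaining users publish faint copies of their lists.

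Section 5 contains the lower bounds, which are the main part of the work. They do not assume that each pair is reported by a designated endpoint, and so they also exclude private analogues of [3]. The hard instances are trees of high branching, as is common in distributed computing [2]. The difficulty is that all messages are public, so information need not travel along edges. We control it with a technique of Hadar, Liu, Polyanskiy and Shayevitz [8], which builds on Liu, Cuff and Verdú [13].

## 2 Preliminaries

### 2.1 Divergences

Information is measured in nats. We write $\mathrm{TV}$ for total variation distance and $\mathsf D$ for KL-divergence, and we set
$$\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad \chi^2(P\|Q)=\sum\frac{(P-Q)^2}{Q}.$$
We use the standard inequalities $\mathrm{TV}^2\le \mathsf H^2\le\mathsf D\le\chi^2$. These quantities are jointly convex and do not increase under a channel, and $\mathsf H$ is a metric. For every distribution $R$,
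$$I(X;U)\le \mathbb E\,\mathsf D(P_{U|X}\|R),\tag{1}$$
with equality when $R$ is the law of $U$.

### 2.2 Differential Privacy

The users are the vertices of an undirected graph on $[n]$, and user $v$ holds her neighbor list $A_v$. The only property of arboricity that we use is that every vertex set $S$ spans at most $a|S|$ edges. Forests have $a=1$.

In each of $r$ rounds, all users simultaneously post a message. It may depend on the user's list, her private coins, the public coins and all messages of earlier rounds. Messages belong to prefix-free codes determined by the public history. The **cost** of a protocol on a class of graphs is the maximum, over graphs in the class and over users, of the expected total number of bits that the user posts. Downloads and computation are not charged.

Fix the public coins. The **strategy** $f_v(t\mid A)$ is the probability that user $v$, holding the list $A$, posts her part of the transcript $t$ when the others post theirs. The probability of $t$ is $\prod_v f_v(t\mid A_v)$.

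A nonnegative function $f$ is a strategy exactly when there are functions $f^0=1,f^1,\dots,f^r=f$ with two properties. The function $f^j$ depends only on the rounds before $j$ and on the user's own message in round $j$. Summing $f^j$ over that message gives $f^{j-1}$. These conditions are affine, so an affine combination of strategies is a strategy whenever it is nonnegative.

**Definition 1 (Edge-local differential privacy [15]).** A user is *$\xi$-private* if $f_v(t\mid A)\le e^{\xi}f_v(t\mid A')$ for all $t$ and all lists $A,A'$ that differ in one element. A protocol is $\xi$-private if every user is, for almost every value of the public coins.

This is the metric privacy of [9], applied to all of a user's messages together.

**Definition 2 (Publication).** A protocol *publishes the $\varepsilon$-randomized response* if the server outputs one bit per pair of users, distributed as the true bits flipped independently with probability $1/(1+e^\varepsilon)$. It has *advantage* $\gamma$ if, for every graph in the class and every pair, the server's bit is correct with probability at least $(1+\gamma)/2$.

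For $\varepsilon\le1$, randomized response has advantage $\tanh(\varepsilon/2)\ge\varepsilon/3$.

### 2.3 Poisson Private Representation

**Theorem 2 (Proposition 4.2 and Theorems 4.3 and 4.7 of [14]).** *Let $\alpha>1$. Consider an $\varepsilon$-metric private mechanism whose output distributions $P_x$ are absolutely continuous with respect to $Q$. PPR encodes $x$ as a positive integer $K$ from which, with public coins, the server obtains an exact sample of $P_x$. The pair consisting of $K$ and the coins is $2\alpha\varepsilon$-metric private, and $\mathbb E\ln K\le\mathsf D(P_x\|Q)+O_\alpha(1)$.*

As in [9], we apply this to the randomized response of a set $A\subseteq[n]$, with $Q$ the randomized response of the empty set. The divergence is $|A|\,\varepsilon\tanh(\varepsilon/2)\le\varepsilon^2|A|/2$. We write $K$ in the Elias gamma code, which takes at most $2\log_2K+1$ bits, and call the message $\mathrm{CRR}(A,\varepsilon)$. Its expected length is
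$$O_\alpha(1+\varepsilon^2|A|).\tag{2}$$
Every call uses fresh public coins.

## 3 Our Algorithm: Moving the Cost Away from Hubs

The first $r-1$ rounds produce a public order of the users. In the last round, each user publishes only her neighbors that come later in the order. By (2), it suffices that every user has few later neighbors in expectation.

**Starting Point: Private Peeling.** Fix a threshold $T$. In each round, the users with at most about $T$ remaining neighbors leave and take the next places in the order. The number of remaining users is multiplied by $O(a/T)$ per round.

**Issue of Peeling: The Last Survivors.** Peeling gives no order among the users who survive round $r-1$, whom we call hubs. An arbitrary order is good enough when there are $O(T)$ hubs, but we want to allow about $\varepsilon^2T^2$. For that we need each hub's degree among the hubs. She cannot report it, because the set of hubs becomes known only when round $r-1$ ends.

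**Our Idea 1: A Faint Copy of the List.** In round $r-1$, each hub also publishes a randomized response of her remaining list, from which the server can estimate these degrees afterwards. A hub with about $kT$ remaining neighbors uses a parameter of order $\varepsilon/\sqrt k$. Since (2) is quadratic in the parameter, this costs $O(\varepsilon^2T)$ bits for every $k$.

**Our Idea 2: Reading Each Pair from Its Lighter Endpoint.** The copy sent by a very large hub is very noisy. The server therefore reads each pair from the endpoint with the smaller $k$. The variance of every estimated degree is then controlled by the sum of all the values $k$, which is small in a sparse graph.

Set
$$\alpha=\frac{\kappa+2}4,\qquad \eta=\frac{\kappa-2}{\kappa+4}\,\varepsilon,\qquad \lambda=\frac r\eta,\qquad T=C_0\,a\,(n/\varepsilon^2)^{1/(r+1)},$$
where $C_0$ is a large constant depending on $\kappa$.

> **Algorithm 1: Publication in $r\ge2$ rounds**
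>
> 1. Let $S_1=[n]$.
> 2. In round $j=1,\dots,r-1$, each $v\in S_j$ computes $\hat d_{v,j}=|A_v\cap S_j|+Z_{v,j}$, where $Z_{v,j}$ is Laplace noise of scale $\lambda$. She posts whether $\hat d_{v,j}>T$. Those who answer yes form $S_{j+1}$.
> 3. In round $r-1$, each user who answers yes appends $k_v=\lceil\hat d_{v,r-1}/T\rceil$ and $\mathrm{CRR}(A_v\cap S_{r-1},\,\eta/\sqrt{k_v})$.
> 4. For each pair in $S_r$, the server forms the unbiased estimate of its bit from the report of the endpoint with smaller $k$. For $v\in S_r$, let $\hat h_v$ be the sum of these estimates over the pairs containing $v$.
> 5. Order the users by the largest $j$ with $v\in S_j$, and within $S_r$ by increasing $\hat h_v$. All ties in steps 4 and 5 are broken by index.
> 6. In round $r$, each $v$ posts $\mathrm{CRR}(A_v^+,\varepsilon)$, where $A_v^+$ is the set of her later neighbors. The server reads each pair from the report of its earlier endpoint.

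## 4 Theoretical Analysis

We begin with privacy and exactness.

**Theorem 3.** *Algorithm 1 is $\kappa\varepsilon$-private and publishes the $\varepsilon$-randomized response of every graph.*

*Proof.* By adaptive composition, the noisy degrees use budget at most $\eta$, the faint copy at most $2\alpha\eta$, and the last round $2\alpha\varepsilon$. The sum is $\kappa\varepsilon$. Given the first $r-1$ rounds, the order is fixed and the last reports decode to independent exact randomized responses. Each pair is read from exactly one of them. ∎

**Theorem 4.** *Let $\varepsilon\le1$, $n\ge16$, $r\ge2$ and $B_r\ge\ln n$. On graphs of arboricity at most $a$, Algorithm 1 has cost $O_\kappa(aB_r)$.*

**Lemma 1.** *Under these assumptions, $\lambda\le T/2$ and $\mathbb E|A_v^+|\le4T$ for every $v$.*

*Proof.* The assumptions give $\varepsilon^{2r}n\ge(\ln n)^{r+1}\ge e^{r+1}$. Hence $r\le\ln n$ and $\varepsilon^{-2}\le n$. For $T_1=T/a$, it follows that $r\ln T_1\le(\ln C_0+2)\ln n$, while $T_1\ge C_0(\ln n)/\varepsilon$. For large $C_0$ we thus have $T_1\ge2\lambda\ln T_1$, and therefore $T\ge2\lambda\ln T$. In particular, $r\le\lambda\le T/2$.

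For a Laplace variable $Z$ of scale $\lambda$, put $Z^*=|Z|\,\mathbf 1[|Z|>T/2]$. Then
$$\mathbb EZ^*=(T/2+\lambda)e^{-T/(2\lambda)}\le1.$$

Write $d_{v,j}=|A_v\cap S_j|$. If $\hat d_{v,j}>T$, then $\hat d_{v,j}\le2d_{v,j}+Z^*_{v,j}$. Define
$$V_{j+1}=\sum_{v\in S_{j+1}}\lceil\hat d_{v,j}/T\rceil\ \ge\ 2|S_{j+1}|.$$
Since $\sum_{v\in S_j}d_{v,j}\le2a|S_j|$ and $\lceil x\rceil\le2x$ for $x>1$, we get $\mathbb E[V_{j+1}\mid S_j]\le10a|S_j|/T$. Consequently,
$$\mathbb EV_r\le n(10a/T)^{r-1}.$$

If $v$ leaves in round $j$, then $|A_v^+|\le d_{v,j}\le\frac32T+Z^*_{v,j}$. The event $v\notin S_r$ therefore contributes at most $\frac32T+r\le2T$ to the expectation.

Now condition on all Laplace variables, and suppose that $v\in S_r$. The unbiased estimate from a randomized response with parameter $x$ has variance $e^x/(e^x-1)^2\le x^{-2}$, and distinct pairs have independent estimates. So for every $w\in S_r$, the estimate $\hat h_w$ has mean $h_w=|A_w\cap S_r|$ and variance at most $\sum_{w'\in S_r}k_{w'}/\eta^2=V_r/\eta^2$.

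If $h_v\le T$, then $|A_v^+|\le T$. Otherwise, at most $4a|S_r|/h_v\le2aV_r/T$ hubs $w$ have $h_w\ge h_v/2$. By Chebyshev's inequality, any other hub comes after $v$ with probability at most $16V_r/(\eta h_v)^2$. There are at most $h_v$ such neighbors of $v$, and together they contribute at most $16V_r/(\eta^2T)$. Altogether,
$$\mathbb E|A_v^+|\le3T+\frac{18a}{\eta^2T}\,\mathbb EV_r\le3T+18\Big(\frac\varepsilon\eta\Big)^2\frac{10^{r-1}}{C_0^{\,r+1}}\,T\le4T$$
for large $C_0$. ∎

*Proof of Theorem 4.* The answers in step 2 and the Elias code of $k_v$ take $O(\log n)$ bits in expectation. Since $d_{v,r-1}/k_v\le T+|Z_{v,r-1}|$, the faint copy takes $O(1+\varepsilon^2T)$ bits by (2). The last round takes $O(1+\varepsilon^2T)$ bits by Lemma 1. Finally, $\varepsilon^2T=C_0aB_r\ge\ln n$. ∎

## 5 Lower Bounds

**Theorem 5.** *Let $n\ge8$ and $\xi>0$. Every one-round $\xi$-private protocol with advantage $\gamma$ on $n$-vertex forests has cost at least $\gamma^2e^{-4\xi}n/768$.*

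**Theorem 6.** *For every $\kappa\ge1$ there is $c>0$ such that the following holds. Let $\varepsilon\le1$, $r\ge2$ and $B_r\ge1/c$. Every $r$-round $\kappa\varepsilon$-private protocol with advantage $\varepsilon/3$ on $n$-vertex forests has cost at least $cB_r$.*

These theorems, Theorems 3 and 4, and the one-round protocol given by (2) together prove Theorem 1.

The hard question for the server will be whether the roots $u$ and $v$ of two trees of height $r$ and branching $d$ are adjacent. We show that $r-1$ rounds cannot tell a root of height $r$ from a root of height $r-1$, provided that enough decoy trees are present. When $u$ sends her last message, $v$ therefore looks like any of her children, and she must describe them all.

Throughout the section, $L=e^\xi$ and $q=1/(2L)$.

### 5.1 Detaching a User from an Edge

We first remove the dependence between the two endpoints of an edge. On two neighboring inputs, a private mechanism is a post-processing of one randomized bit [12, 16]. We need a version with some slack, so that the post-processing keeps some privacy for the other edges.

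**Lemma 2.** *Let $f_0,f_1$ be strategies with $f_0\le Lf_1$ and $f_1\le Lf_0$. Then*
$$g_b=f_b+\frac{f_b-f_{1-b}}{2(L-1)}\qquad(b=0,1)$$
*are strategies, $\frac12f_b\le g_b\le\frac32f_b$, and $f_x=(1-q)g_x+q\,g_{1-x}$ for $x=0,1$.*

*Proof.* The bounds follow from $|f_b-f_{1-b}|\le(L-1)f_b$. Thus $g_b$ is a nonnegative affine combination of strategies. The identity follows from $(1-2q)/(2(L-1))=q$. ∎

To **detach** a user $w$ from a user $z$, we apply the lemma to $f_0=f_w(\cdot\mid A)$ and $f_1=f_w(\cdot\mid A\cup\{z\})$, for every list $A$ not containing $z$. We flip the bit $X$ of the pair $zw$ with probability $q$ to obtain $\tilde X$, and we let $w$ follow $g_{\tilde X}(\cdot\mid A)$. The law of the transcript is unchanged, and $w$ now sees the pair only through $\tilde X$. The likelihood ratio of $\tilde X$ is at most $(1-q)/q=2L-1\le L^2$.

We call a user **split** if she draws an independent bit $b$ with $\mathbb P[b=1]=q$ and then follows a strategy $g_b(\cdot\mid A)$, where

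- changing one element of $A$ changes each $g_b$ by a factor of at most $3L$, and
- the mixture $(1-q)g_0+qg_1$ is $\xi$-private.

No other participant uses $b$. For a fixed value of $X$, a detached $\xi$-private user is split, with $b=\tilde X\oplus X$.

### 5.2 A Two-Party Inequality

In the next lemma, $X$ will mark the children of a root within a pool of trees, and $Y$ will record the heights of those trees. The first two steps of the proof follow [8, 13]. The last two are specific to sparse inputs held by a private party.

**Lemma 3.** *Let $0<p\le1/4$, $\pi\in[1/3,2/3]$ and $\sigma\in\{0,1\}$. Let $(X_i,Y_i)_{i\le m}$ be independent pairs with $X_i\sim\mathrm{Bernoulli}(p)$, where $Y_i=\sigma$ if $X_i=1$ and $Y_i\sim\mathrm{Bernoulli}(\pi)$ if $X_i=0$. Let $\Pi$ be the output of a discrete channel defined on all $(x,y)\in\{0,1\}^{2m}$. Assume the following.*

1. *The channel has the form $\phi_t(x)\psi_t(y)$, and flipping one bit of $x$ changes $\phi_t(x)$ by a factor of at most $\Lambda$.*
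2. *Whenever $x_i=0$, flipping $y_i$ changes the law of $\Pi$ by at most $\delta$ in $\mathsf H^2$.*

*Let $P$ be the law of $(X,Y,\Pi)$, and let $Q$ be its law when $X$ and $Y$ are made independent with the same marginals. Then*
$$\mathsf D(P_{Y\Pi}\|Q_{Y\Pi})\le48\Lambda\,p\,\big(m\delta+I(X;\Pi\mid Y)\big),$$
*where the information is computed under $P$.*

*Proof.* **Step 1.** By assumption 1, $X$ and $Y$ are independent given $\Pi$ under $Q$. The chain rule and (1) give
$$I(X;Y)=\mathsf D(P\|Q)=\mathsf D(P_{Y\Pi}\|Q_{Y\Pi})+\mathbb E\,\mathsf D(P_{X|Y\Pi}\|Q_{X|\Pi})\ge\mathsf D(P_{Y\Pi}\|Q_{Y\Pi})+I(X;Y\mid\Pi).$$

**Step 2.** Put $U_i=(\Pi,X_{<i},Y_{>i})$. By the chain rule, $I(X;Y\mid\Pi)\ge\sum_iI(X_i;Y_i\mid U_i)$. Hence $\mathsf D(P_{Y\Pi}\|Q_{Y\Pi})\le\sum_i\Delta_i$, where
$$\Delta_i=I(X_i;Y_i)-I(X_i;Y_i\mid U_i)=I(Y_i;U_i)-I(Y_i;U_i\mid X_i).$$

**Step 3.** By symmetry, assume that $\sigma=1$. Fix $i$, and let $W_{xy}$ be the law of $U_i$ when $(X_i,Y_i)$ is set to $(x,y)$. All four are probability distributions, including $W_{10}$. The value of $W_{xy}$ at $(t,x_{<i},y_{>i})$ is
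$$P(x_{<i})\,P(y_{>i})\ \mathbb E[\phi_t(x_{<i},x,X_{>i})\mid y_{>i}]\ \mathbb E[\psi_t(Y_{<i},y,y_{>i})\mid x_{<i}].$$
Thus $W_{1y}=\tau W_{0y}$ for a function $\tau$ with values in $[1/\Lambda,\Lambda]$ that does not depend on $y$.

Let $\bar W_x=(1-\pi)W_{x0}+\pi W_{x1}$. Let $\pi'=(1-p)\pi+p$ and $\rho=p/\pi'$, so that $\rho\le\min(3p,1/2)$. The law of $U_i$ given $Y_i=1$ is $W'=(1-\rho)W_{01}+\rho W_{11}$. By (1),
$$I(Y_i;U_i)\le(1-p)(1-\pi)\,\mathsf D(W_{00}\|\bar W_0)+\pi'\,\mathsf D(W'\|\bar W_0),$$
$$I(Y_i;U_i\mid X_i)=(1-p)(1-\pi)\,\mathsf D(W_{00}\|\bar W_0)+(1-p)\pi\,\mathsf D(W_{01}\|\bar W_0).$$
Write $\ln(W'/\bar W_0)=\ln(W'/W_{01})+\ln(W_{01}/\bar W_0)$, and note that $W_{01}/\bar W_0=W_{11}/\bar W_1$. Subtracting the two lines gives
$$\Delta_i\le\pi'\,\mathsf D(W'\|W_{01})+p\,\mathsf D(W_{11}\|\bar W_1).\tag{3}$$

**Step 4.** For the second term of (3),
$$\mathsf D(W_{11}\|\bar W_1)\le\chi^2(W_{11}\|\bar W_1)\le\frac43\sum\frac{(W_{11}-W_{10})^2}{W_{11}+W_{10}}\le3\mathsf H^2(W_{10},W_{11})\le3\Lambda\,\mathsf H^2(W_{00},W_{01}).$$
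The last distance is at most $\delta$, by assumption 2 averaged over the other coordinates.

For the first term, let $\chi=\chi^2(W_{11}\|W_{01})$. Then $\pi'\,\mathsf D(W'\|W_{01})\le\pi'\rho^2\chi\le3p^2\chi$. Since $W_{11}$ and $W'$ are both at most $\Lambda W_{01}$,
$$I(X_i;U_i\mid Y_i)\ge p\,\mathsf D(W_{11}\|W')\ge p\sum\frac{(1-\rho)^2(W_{11}-W_{01})^2}{(\sqrt{W_{11}}+\sqrt{W'})^2}\ge\frac{p\chi}{16\Lambda}.$$
Therefore $\Delta_i\le48\Lambda p\,I(X_i;U_i\mid Y_i)+3\Lambda p\delta$. By independence of the pairs, $I(X_i;U_i\mid Y_i)\le I(X_i;\Pi\mid X_{<i},Y)$, and these terms sum to $I(X;\Pi\mid Y)$. ∎

### 5.3 The Height of a Tree Stays Hidden

Let $\mathcal T_{-1}$ be the empty tree and $\mathcal T_0$ a single vertex. For $k\ge1$, the random tree $\mathcal T_k$ is a root joined to the roots of $\mathrm{Poisson}(d)$ independent copies of $\mathcal T_{k-1}$. For $d\ge2$, its expected size is at most $2d^k$.

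Let $\nu$ be the density proportional to $(x-\frac13)^2(\frac23-x)^2$ on $[\frac13,\frac23]$. Its square root is Lipschitz on $\mathbb R$, so
$$\mathsf H^2\big(\nu,\nu(\cdot-h)\big)=O(h^2).\tag{4}$$
Given a parameter $N_k$, the **reservoir** $\mathcal R_k$ is generated as follows. Draw $\pi\sim\nu$. Then draw $\mathrm{Poisson}(N_k)$ independent trees, each a copy of $\mathcal T_k$ with probability $\pi$ and of $\mathcal T_{k-1}$ otherwise. Different reservoirs are independent.

For $\sigma\in\{0,1\}$, let $F_k^\sigma$ be the disjoint union of a copy of $\mathcal T_{k+\sigma}$ with root $z$ and the reservoirs $\mathcal R_0,\dots,\mathcal R_k$. Let $s$ be the number of vertices other than $z$, and name these vertices by a uniformly random bijection with $[s]$.

**Definition 3 (Test).** A *$k$-test* specifies, for every $s$, a $k$-round protocol on $\{z\}\cup[s]$ with discrete public coins. The user $z$ is split and the other users are $\xi$-private. A moderator without input may also post in every round. The *outcome* consists of $s$, the coins, the bit of $z$ and the transcript. Let $\delta_k$ be the supremum, over $k$-tests, of $\mathsf H^2$ between the outcomes on $F_k^0$ and on $F_k^1$. Set $\delta_{-1}=0$.

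**Lemma 4.** *Let $\xi=\kappa\varepsilon$, $\varepsilon\le1$ and $\varepsilon^2d\ge2$, and suppose that all $N_k\ge3d$. There is $C\ge20$, depending only on $\kappa$, such that for all $k\ge0$,*
$$\delta_k\le\frac C2\Big(d\,\delta_{k-1}+\frac{\varepsilon^2d^2}{N_k}\Big).$$

*Proof.* For $k=0$, only $s$ carries information about $\sigma$. Given $\pi$, it is Poisson with mean $N_0(\pi+\sigma d/N_0)$. By (4), $\delta_0=O(d^2/N_0^2)$, which is $O(\varepsilon^2d^2/N_0)$.

Let $k\ge1$, and fix a $k$-test. List the children of $z$ together with the roots of $\mathcal R_k$, in uniformly random order, as $w_1,\dots,w_m$. Here $m\sim\mathrm{Poisson}(d+N_k)$. Let $X_i$ indicate that $w_i$ is a child of $z$, and let $Y_i$ indicate that its tree was drawn as a copy of $\mathcal T_k$.

Condition on $m$ and on the parameter $\pi$ of $\mathcal R_k$. The pairs $(X_i,Y_i)$ are then as in Lemma 3, with $p=d/(d+N_k)\le1/4$. Given $Y$, the named forest without $z$ has a law that does not depend on $X$, $\pi$ or $\sigma$.

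Detach every $w_i$ from $z$, using bits $\tilde X_i$. Let $\Pi$ consist of

- $s$, the public coins and the names of $w_1,\dots,w_m$;
- the vector $\tilde X$ and the bit $b$ of $z$;
- all messages of the first $k-1$ rounds, and the message of $z$ in round $k$.

We check the assumptions of Lemma 3 and bound its information term.

*Assumption 1.* The probability of $\Pi$ depends on $x$ only through the law of $\tilde X$ and the strategy of $z$. These factors form $\phi_t(x)$. The remaining factors, averaged over the named forest without $z$, form $\psi_t(y)$. We may take $\Lambda=3L^3$.

*Assumption 2.* Fix $x$ with $x_i=0$, and fix all coordinates of $y$ except $y_i$. The tree of $w_i$ and the reservoirs $\mathcal R_0,\dots,\mathcal R_{k-1}$ form a copy of $F_{k-1}^{y_i}$, with root $w_i$ and some number $s'$ of other vertices.

Declare the following to be public coins: the trees of the other $w_j$, the names of their vertices, the name of $w_i$, the bits $\tilde X_j$ for $j\ne i$, the bit $b$, and the original coins. Given $s'$, they are independent of this copy of $F_{k-1}^{y_i}$, and their law does not depend on $y_i$. The remaining $s'$ names are still assigned uniformly, and we identify them with $[s']$ in increasing order.

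The lists of $z$ and of the vertices in the other trees are now public, so a moderator can play these users. The user $w_i$ is split, with bit $\tilde X_i$. The first $k-1$ rounds thus form a $(k-1)$-test. Since $x$ is fixed, the message of $z$ in round $k$ is a post-processing of its outcome. Assumption 2 therefore holds with $\delta=\delta_{k-1}$.

*The information term.* Let $\Pi^-$ be $\Pi$ without $b$. Since $z$ is split, flipping $x_i$ changes the probability of any value of $\Pi^-$ by a factor of at most $L^3$. We apply (1), with the law for $x_i=0$ as reference, and use $\mathsf D\le\chi^2$. As the $X_i$ are independent given $Y$,
$$I(X;\Pi\mid Y)\le\ln2+\sum_iI(X_i;\Pi^-\mid X_{-i},Y)\le\ln2+mp(L^3-1)^2=O_\kappa(1+\varepsilon^2mp).$$

*Conclusion.* Let $P^\sigma$ and $Q^\sigma$ be the two laws of $(m,Y,\Pi)$ from Lemma 3, now with $m$ and $\pi$ random. We have $\mathbb E[mp]=d$, $p\le d/N_k$ and $\varepsilon^2d\ge2$. So Lemma 3 and convexity give
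$$\mathsf H^2(P^\sigma,Q^\sigma)=O_\kappa\big(d\,\delta_{k-1}+\varepsilon^2d^2/N_k\big).$$
The law $Q^\sigma$ is obtained from the number $(1-p)\pi+p\sigma$ through a channel that does not depend on $\sigma$. By (4), $\mathsf H^2(Q^0,Q^1)=O(p^2)=O(\varepsilon^2d^2/N_k)$. The triangle inequality now gives the claimed bound for $\mathsf H^2(P^0,P^1)$.

It remains to add the other messages of round $k$. By the factorization above, the conditional law of the named forest without $z$, given $(m,Y,\Pi)$, does not depend on $X$, $\pi$ or $\sigma$. Those messages are generated from this forest and $\Pi$. The whole outcome is therefore obtained from $(m,Y,\Pi)$ through a channel that does not depend on $\sigma$. ∎

### 5.4 From Hidden Heights to Communication

Let $F$ be the disjoint union of the following independent parts:

- two copies of $\mathcal T_r$, with roots $u$ and $v$;
- $\mathrm{Poisson}(d)$ spare copies of $\mathcal T_{r-1}$;
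- the reservoirs $\mathcal R_0,\dots,\mathcal R_{r-1}$, which are omitted when $r=1$.

If $F$ has more than $n$ vertices, we abort. Otherwise we name its vertices by a uniformly random injection into $[n]$ and leave the other users isolated.

**Lemma 5.** *Suppose that $\mathbb E|F|\le n/2$. If an $r$-round $\xi$-private protocol has advantage $\gamma$ and cost $B$ on $n$-vertex forests, then*
$$\gamma\le8L^2\sqrt{B/d}+4L\xi\sqrt{\delta_{r-1}}.$$
*For $r=1$, the second term can be omitted.*

*Proof.* Run the protocol with $v$ added to the list of $u$ if $x=1$, and with $u$ added to the list of $v$ if $x'=1$. Let $P_{xx'}$ be the joint law of the names of $u$ and $v$, the public coins and the transcript, with a special symbol for an abort. Both $F$ and $F+uv$ are forests, and we abort with probability at most $1/2$. Since the law of $F$ is symmetric in $u$ and $v$,
$$\gamma/2\le\mathrm{TV}(P_{00},P_{11})\le\mathrm{TV}(P_{00},P_{10})+\mathrm{TV}(P_{01},P_{11}).\tag{5}$$
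We fix $x'$ and bound $\mathrm{TV}(P_{0x'},P_{1x'})$. Each comparison below is made for fixed public coins and then averaged.

List the children of $u$, the spare roots and $v$ in uniformly random order as $c_1,\dots,c_M$, and let $v=c_J$. Then $M-1\sim\mathrm{Poisson}(2d)$, so $\mathbb E[1/M]\le1/(2d)$. Let $X_j$ indicate that $c_j$ is in the list of $u$, and take $X_J=x$ to be uniform. Given $M$, the vector $X$ is uniform on $\{0,1\}^M$. Obtain $\tilde X$ by flipping each coordinate with probability $q$, and use it to detach every $c_j$ with $j\ne J$ from $u$.

For a transcript $t$, define
$$\Phi_j(b)=\mathbb E\big[f_u(t\mid\{c_l:X_l=1\})\ \big|\ X_j=b,\ \tilde X_{-j}\big],\qquad \beta_j=\frac{|\Phi_j(1)-\Phi_j(0)|}{\Phi_j(1)+\Phi_j(0)}.$$
The expectation is over $X_{-j}$, with $t$ and the names held fixed. We evaluate $\beta_j$ at the actual transcript, and set it to zero after an abort. By privacy, $\beta_j\le\tanh(\xi/2)\le\xi/2$. It depends on the transcript only through the first $r-1$ rounds and the last message of $u$.

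We compare three experiments.

- In $\mathsf A$, the run is as just described.
- In $\mathsf B$, the user $c_J$ is also detached and follows $g_{\tilde X_J}$.
- In $\mathsf C$, we further replace the tree of $c_J$ by a copy of $\mathcal T_{r-1}$, before deciding whether to abort.

*Experiment $\mathsf A$.* Give an observer the named forest without the edges of $u$, the list $(c_j)$, the index $J$, the bits $\tilde X_{-J}$ and the transcript. Only the strategy of $u$ involves $X_J$, so the observer's posterior odds for $X_J$ are $\Phi_J(1):\Phi_J(0)$. Hence
$$\mathrm{TV}(P_{0x'},P_{1x'})\le\mathbb E_{\mathsf A}\beta_J.$$

*From $\mathsf A$ to $\mathsf B$.* Only the factor of $c_J$ in the probability of the transcript changes. By Lemma 2, $f_{x'}\le Lf_{\tilde X_J}\le2Lg_{\tilde X_J}$. Hence
$$\mathbb E_{\mathsf A}\beta_J\le2L\,\mathbb E_{\mathsf B}\beta_J.$$

*From $\mathsf B$ to $\mathsf C$.* Let $r\ge2$. The tree of $c_J$ and the reservoirs form $F_{r-1}^1$ in $\mathsf B$ and $F_{r-1}^0$ in $\mathsf C$, with root $c_J$ and $s$ other vertices. Make public $M$, $J$, $X$, $\tilde X_{-J}$ and the trees of the other $c_j$. Together with $s$, these determine whether we abort. If we do not, also make public the names of $u$, of $c_J$ and of the vertices of those trees, as well as the set of unused names.

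Given $s$, all this information is independent of the copy of $F_{r-1}^\sigma$ and has the same law in both experiments. A moderator can play every user outside that copy, and $c_J$ is split. The first $r-1$ rounds thus form an $(r-1)$-test, and the last message of $u$ is a post-processing of its outcome. Since $\mathrm{TV}\le\mathsf H$,
$$\mathbb E_{\mathsf B}\beta_J\le\mathbb E_{\mathsf C}\beta_J+\tfrac\xi2\sqrt{\delta_{r-1}}.$$

For $r=1$, the only message that enters $\beta_J$ is that of $u$. Given $M$ and no abort, $\beta_J$ has the same law in both experiments. Given $M$, an abort is at least as likely in $\mathsf B$ as in $\mathsf C$. So $\mathbb E_{\mathsf B}\beta_J\le\mathbb E_{\mathsf C}\beta_J$.

*Experiment $\mathsf C$.* Here the transcript $\Pi$ has the law of an honest run on a forest, so $u$ posts at most $B$ bits in expectation. Moreover, given $M$, the index $J$ is uniform and independent of everything else.

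Let $\Gamma$ consist of the named forest without the edges of $u$, the name of $u$, the list $(c_j)$, the vector $\tilde X$ and the public coins. Given $\Gamma$, the $X_j$ are independent, and only the messages of $u$ depend directly on $X$. The chain rule and prefix-freeness give
$$\mathbb E_\Gamma\sum_jI(X_j;\Pi\mid\Gamma=\cdot)\le I(X;\Pi\mid\Gamma)\le B\ln2.$$
Given $\Gamma$, the two values of $X_j$ have probabilities $q$ and $1-q$. Observing $\Pi$ reweights them by $\Phi_j$, which moves each probability by at least $q\beta_j$. Pinsker's inequality therefore gives
$$\mathbb E_{\mathsf C}\sum_j\beta_j^2\le\frac{B\ln2}{2q^2}\le2L^2B.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathsf C}\beta_J=\mathbb E_{\mathsf C}\Big[\frac1M\sum_j\beta_j\Big]\le\Big(\mathbb E\frac1M\Big)^{1/2}\Big(\mathbb E_{\mathsf C}\sum_j\beta_j^2\Big)^{1/2}\le L\sqrt{B/d}.$$
Substituting these bounds into (5) proves the lemma. ∎

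*Proof of Theorem 5.* Take $d=n/12$. Then $\mathbb E|F|=2+3d\le n/2$, and Lemma 5 gives $B\ge\gamma^2d/(64L^4)$. ∎

*Proof of Theorem 6.* With $C$ from Lemma 4, put
$$\theta=(24\kappa e^\kappa)^{-2},\qquad d=\frac1C\Big(\frac{\theta n}{\varepsilon^2}\Big)^{1/(r+1)},\qquad\theta_k=\theta\,(Cd)^{k-r+1},\qquad N_k=\frac{C\varepsilon^2d^2}{\theta_k}$$
for $0\le k\le r-1$. We have $\varepsilon^2d\ge\theta B_r/C$, which is at least $2$ if $c$ is small enough. Then $d\ge2$ and $N_k\ge3d$, so Lemma 4 applies. By induction it gives $\delta_k\le\theta_k/2+\theta_k/2$, and in particular $\delta_{r-1}\le\theta$.

The expected size of $\mathcal R_k$ is at most $2d^kN_k=2C^{r-k}\varepsilon^2d^{r+1}/\theta$. The other parts of $F$ have expected size at most $6d^r$. Hence
$$\mathbb E|F|\le10\,C^r\varepsilon^2d^{r+1}/\theta=10n/C\le n/2.$$
Since $L\le e^\kappa$, the second term in Lemma 5 is at most $\varepsilon/6$. The first term is therefore at least $\varepsilon/6$, and
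$$B\ge\frac{\varepsilon^2d}{2304\,e^{4\kappa}}\ge\frac{\theta}{2304\,e^{4\kappa}C}\,B_r.\qquad∎$$

## 6 Potential Applications

**Networks with Hubs.** Algorithm 1 has exactly the output distribution of randomized response. It can therefore supply the noisy matrix used by subgraph-counting algorithms [10, 11], with the same range of privacy budgets as [9]. On planar graphs, for instance, and for constant $\varepsilon$, one additional round lowers the largest expected upload of this step from $\Theta(n)$ to $\Theta(n^{1/3})$.

**Non-Interactive Collection.** Apply Theorem 5 to $d+1$ of the users and leave the others isolated. For $7\le d<n$, $\varepsilon\le1$ and any constant privacy budget, one-round publication then costs $\Omega(\varepsilon^2d)$ on forests of maximum degree $d$. In the proof, the cost is evaluated only on stars. Thus a hub must pay even when each of her neighbors has a single edge to report.

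## 7 Conclusion

Compression makes the cost of randomized response proportional to a user's degree. We have shown that only interaction can remove this dependence in the worst case, and we have found the optimal trade-off for constant arboricity whenever the cost is at least logarithmic. Without privacy, one round of logarithmic messages is enough.

Three questions remain open. Our upper and lower bounds differ by a factor of $a$ when the arboricity grows. The lower bounds use pure privacy and do not cover approximate privacy. Finally, we have not bounded the running time of the encoders, for which the random partitioning of [9] is the natural tool.
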